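# WIDELY STRICT PSEUDO-CONTRACTIONS, NONLINEAR ρ-CONTRACTIONS AND STRONG CONVERGENCE OF HALPERN'S TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real Hilbert space and let $k<1$. We determine the mappings $N:H\to H$ for which the iterates of $UN$ have a common Lipschitz constant as $U$ runs through the widely $k$-strict pseudo-contractions on all finite powers of $H$. These mappings form a nonlinear version of the class $C_{1-k}$ of Sz.-Nagy and Foiaş. They are described by a seminorm with smooth square, which cannot always be taken quadratic. Although $UN$ need not be nonexpansive, Halpern's iteration with Wittmann's coefficients converges strongly whenever $UN$ has a fixed point, and we identify the limit. For $k=-1$, we replace inverse-strong monotonicity by a strictly weaker inequality in the first convergence theorem of Takahashi, Wong and Yao, whose step sizes have bounded variation. Their second theorem, where the differences of the step sizes only tend to zero, has no such extension.

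2020 *Mathematics Subject Classification*: 47H05, 47H09, 47J25, 47A20.

*Key words and phrases*: Widely strict pseudo-contraction, Inverse-strongly monotone mapping, Maximal monotone operator, Unitary $\rho$-dilation, Halpern's iteration.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T$. Given $k<1$, Takahashi, Wong and Yao [20] call $U$ a *widely $k$-strict pseudo-contraction* if

$$\|Ux-Uy\|^2\le\|x-y\|^2+k\|(I-U)x-(I-U)y\|^2 \tag{1.1}$$

on its domain. The value $k=0$ gives the nonexpansive mappings. The value $k=-1$ gives the firmly nonexpansive ones, among them the resolvents $J_\lambda=(I+\lambda B)^{-1}$ of a maximal monotone operator $B$. For $\alpha>0$, a mapping $A$ is *$\alpha$-inverse-strongly monotone* when $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$, or equivalently when $I-2\alpha A$ is nonexpansive. We use Halpern's iteration [10] under Wittmann's conditions [24]:

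$$\{\alpha_n\}\subset(0,1),\quad \alpha_n\to0,\quad \sum_{n=1}^\infty\alpha_n=\infty,\quad \sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty. \tag{1.2}$$

Our starting point is [20, Theorem 9].

**Theorem 1.** *Suppose that $C\subset H$ is closed and convex, $A:C\to H$ is $\alpha$-inverse-strongly monotone, $B$ is maximal monotone with domain in $C$, and $(A+B)^{-1}0\ne\emptyset$. Assume (1.2) and*

$$0<a\le\lambda_n\le2\alpha,\qquad\sum_{n=1}^\infty|\lambda_{n+1}-\lambda_n|<\infty. \tag{1.3}$$

*For $u,x_1\in C$, the iterates $x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\lambda_n}(I-\lambda_nA)x_n$ converge in norm to the metric projection of $u$ onto $(A+B)^{-1}0$.*

A second result [20, Theorem 10] averages each new point with $x_n$. It requires only $\lambda_{n+1}-\lambda_n\to0$ in place of the summability in (1.3).

In both proofs, the forward step $I-\lambda A$ and the backward step $J_\lambda$ are nonexpansive separately. But $J_\lambda$ satisfies (1.1) with a negative $k$, so it has something to spare. This suggests a question. *Which mappings $N$ can be followed by an arbitrary widely $k$-strict pseudo-contraction without loss of stability, and does Halpern's iteration converge for all such compositions?*

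The composition rules of Combettes and Yamada [7], Bartz, Dao and Phan [3], Giselsson and Moursi [9] and Cegielski [6] give conditions under which a composition again satisfies an inequality such as (1.1) in the original norm. Tseng [21] and Malitsky and Tam [13] dispense with inverse-strong monotonicity by changing the iteration. Bùi and Combettes [5] keep the forward-backward step under a joint condition on $A$ and $B$ which unifies several earlier ones. Remark 5 gives a problem covered by our results and not by that condition.

In this paper, we answer the question for mappings defined on the whole space. By stability we mean a Lipschitz bound for the iterates that is uniform over all $U$ on all finite powers of $H$. We show in Theorem 8 that the stable mappings are exactly the *$\rho$-contractions* defined below, with $\rho=1-k$. For linear mappings, these are the operators whose complexifications have unitary $\rho$-dilations. Thus the range $k<1$ of [20] matches the whole scale $\rho>0$ of Sz.-Nagy and Foiaş [18]. We then prove strong convergence under (1.2) when a fixed point exists (Theorem 12), extend Theorem 1 (Theorem 13), and show that the second theorem of [20] does not extend (Theorem 14). For linear $N$, convergence for all $U$ on $H^2$ with $F(UN)\neq\emptyset$ already forces our condition (Theorem 16). We do not claim this for nonlinear $N$.

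Several ideas come from elsewhere. The seminorm in Theorem 8 is a nonlinear counterpart of the theorems of Ando [1] and Okubo and Ando [14]. Storage functions, their construction by minimizing a cost, and their use in proving stability are due to Willems [23]. Converse stability theorems for feedback with dynamical systems are given in [11], whereas our $U$ is a single mapping without memory. The convergence proof adapts arguments of Reich [16], Takahashi and Ueda [19] and Shioji and Takahashi [17] to a seminorm that may be degenerate.

## 2. Preliminaries

Fix $k<1$, and put $\rho=1-k$ and $\kappa=(1+|k|)/\sqrt\rho$. For vectors $e,h$ of any Hilbert space, define

$$c(e,h)=\|h\|^2-\|e\|^2-k\|h-e\|^2 .$$

Expanding the squares gives

$$c(e,e+g)=2\langle e,g\rangle+\rho\|g\|^2,\qquad \rho\,c(e,h)=\|\rho h+ke\|^2-\|e\|^2. \tag{2.1}$$

Inequality (1.1) says that $c(x-y,Ux-Uy)\le0$. By (2.1), this holds exactly when $\rho U+kI$ is nonexpansive, as in [20, Lemma 8]. In particular, $U$ is Lipschitz with constant $(1+|k|)/\rho$.

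A mapping of $H$ acts coordinatewise on the Hilbert sum $H^m$, and we keep the same letter for it. We identify $H^2$ with the complexification $H_{\mathbb C}$.

The Kirszbraun–Valentine theorem [22] extends a nonexpansive mapping from any subset of a Hilbert space to the whole space. Applied to $\rho U+kI$, it gives the following.

**Lemma 2.** *If a family of pairs $(a_j,b_j)\in H\times H$ satisfies $c(a_i-a_j,b_i-b_j)\le0$ for all $i,j$, then some widely $k$-strict pseudo-contraction $U:H\to H$ satisfies $Ua_j=b_j$ for all $j$.*

A Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative. Also, a Lipschitz mapping of a separable Hilbert space into itself is Gâteaux differentiable outside a Borel set which is null for every nondegenerate Gaussian measure [15].

**Lemma 3.** *Let $N:H\to H$ be Lipschitz and nonconstant. There are a closed subspace $H_0$ with $N(H_0)\subset H_0$ and a point of $H_0$ at which $N|_{H_0}$ has a nonzero Gâteaux derivative.*

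*Proof.* Start with two points at which $N$ differs, and repeatedly take closed spans and adjoin images. This yields a separable invariant closed subspace $H_0$ on which $N$ is nonconstant. Suppose that the derivative of $N|_{H_0}$ vanishes wherever it exists. Fix $d\in H_0$ and a nondegenerate Gaussian measure on $H_0$. Its translates are Gaussian, so Fubini's theorem shows that, for almost every $x$, the curve $t\mapsto N(x+td)$ has derivative zero almost everywhere. Hence $N(x+d)=Nx$ on a dense set, and so on all of $H_0$. Since $d$ is arbitrary, this is a contradiction. ∎

We also need two known lemmas.

**Lemma 4** ([4, Theorem 2.1]). *If $V:H\to\mathbb R$ is continuous and both $V$ and $\rho\|\cdot\|^2-V$ are convex, then $V$ is Fréchet differentiable and $\nabla V$ is $2\rho$-Lipschitz.*

**Lemma 5** ([2]). *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n+\varepsilon_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup\delta_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $s_n\to0$.*

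## 3. Nonlinear ρ-Contractions

We call $N:H\to H$ a *$\rho$-contraction* if

$$\sum_{i=1}^q c(Nx_{i-1}-Ny_{i-1},\,x_i-y_i)\ge0 \tag{3.1}$$

for all $q\in\mathbb N$ and all $x_0,\dots,x_q,y_0,\dots,y_q\in H$ with $x_0=y_0$. The $1$-contractions are the nonexpansive mappings, and the class increases with $\rho$.

A *storage function* for $N$ is a function $V=p^2$, where $p$ is a seminorm on $H$, such that $V$ has a Lipschitz Fréchet gradient and

$$V(h)\le V(x-y)+c(Nx-Ny,h),\quad\forall x,y,h\in H. \tag{3.2}$$

By homogeneity, $\nabla V$ is odd and $\langle h,\nabla V(h)\rangle=2V(h)$.

**Lemma 6.** *Let $V=p^2$ be a storage function for $N$, let $U:H\to H$ be a widely $k$-strict pseudo-contraction and put $T=UN$. Then, for all $x,y\in H$,*

$$p(x)\le\sqrt\rho\,\|x\|,\qquad p(Tx-Ty)\le p(x-y),\qquad\|Tx-Ty\|\le\kappa\,p(x-y).$$

*Proof.* For the first inequality, take $x=y$ in (3.2). For the second, take $h=Tx-Ty$. Finally, the choice $h=-k(Nx-Ny)/\rho$ and (2.1) give $\|Nx-Ny\|^2\le\rho V(x-y)$. The Lipschitz bound for $U$ then gives the third. ∎

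The next lemma supplies an orbit along which (1.1) holds strictly. We shall use it as a clock, which allows one mapping $U$ to act differently at different times.

**Lemma 7.** *Let $N:H\to H$ be Lipschitz and nonconstant, and let $n\in\mathbb N$. There are $w_0,\dots,w_n\in H$ such that*

$$c(Nw_{i-1}-Nw_{j-1},\,w_i-w_j)<0,\quad 1\le i<j\le n.$$

*Proof.* By Lemma 3, we may work in a subspace on which $N$ has a Gâteaux derivative $L\neq0$ at some point $b$. Choose $v$ with $Lv\ne0$ and a bounded linear $S_1$ with $S_1Lv=2v$. Put $S_s=sS_1-(1-s)(k/\rho)I$. For $i\ne j$, the vector $(S_sL)^iv-(S_sL)^jv$ is a polynomial in $s$ which is nonzero at $s=1$. So, for a small $s>0$, the operator $S=S_s$ satisfies $\|\rho S+kI\|<1$ and the vectors $(SL)^jv$, $0\le j\le n$, are distinct.

Define $w_0=b+tv$ and $w_j=b+S(Nw_{j-1}-Nb)$. Since $N$ is Lipschitz, induction gives $(w_j-b)/t\to(SL)^jv$ as $t\to0$. Fix $t$ for which the $w_j$ are distinct. For $1\le i<j\le n$, the vector $e=Nw_{i-1}-Nw_{j-1}$ satisfies $Se=w_i-w_j\ne0$. Hence $c(e,Se)<0$ by (2.1). ∎

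For a Lipschitz mapping $N$, let $\Gamma$ be the set of pairs $(d,e)$ such that

$$e=\lim_{t\to0}\frac{N(x+td)-Nx}{t}\quad\text{for some }x\in H.$$

This set is closed under multiplication by real numbers. For $x,d\in H$ and $\theta>0$, we have

$$N(x+\theta d)-Nx=\int_0^\theta e(s)\,ds,\qquad(d,e(s))\in\Gamma\ \text{ for almost every }s. \tag{3.3}$$

In particular, every $d$ is the first entry of a pair in $\Gamma$. A *chain ending at $h$* is a sequence $(d_i,e_i)_{i=0}^q$ in $\Gamma$ with $q\ge1$, $d_0=e_0=0$ and $d_q=h$. Its *cost* is $\sum_{i=1}^qc(e_{i-1},d_i)$, which does not involve $e_q$.

**Theorem 8.** *Let $k<1$, $\rho=1-k$ and $N:H\to H$. The following five conditions are equivalent.*

(a) *$N$ is a $\rho$-contraction.*

(b) *$N$ has a storage function.*

(c) *For all $m,n\in\mathbb N$ and every widely $k$-strict pseudo-contraction $U:H^m\to H^m$, the mapping $(UN)^n$ is Lipschitz with constant $1+|k|$.*

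(d) *The mappings in* (c) *have a common Lipschitz constant $K$.*

(e) *$N$ is Lipschitz and every chain has nonnegative cost.*

*Proof.* (a) ⟹ (e). Take $q=2$ and $x_2-y_2=-k(Nx_1-Ny_1)/\rho$ in (3.1). This gives $\|Nx_1-Ny_1\|\le\rho\|x_1-y_1\|$. Given a chain, let $y_i$ be a point at which the limit defining $(d_i,e_i)$ holds, and put $x_i=y_i+td_i$. Divide (3.1) by $t^2$ and let $t\to0$.

(e) ⟹ (b). Let $G(h)$ be the infimum of the costs of the chains ending at $h$. Then $0\le G(h)\le\rho\|h\|^2$ and $G(th)=t^2G(h)$ for $t\in\mathbb R$. Adding one term to a chain shows that

$$G(h)\le G(d)+c(e,h),\quad\forall(d,e)\in\Gamma,\ h\in H. \tag{3.4}$$

The function $G-\rho\|\cdot\|^2$ is an infimum of affine functions, so

$$G(h+g)+G(h-g)\le2G(h)+2\rho\|g\|^2. \tag{3.5}$$

Let $V$ be the convex envelope of $G$. Thus $V(h)$ is the infimum of $\sum_j\theta_jG(h_j)$ over all finite convex combinations $h=\sum_j\theta_jh_j$. It is convex, $0\le V\le G$, and $V(th)=t^2V(h)$. Hence $V$ is continuous, and $\sqrt V$ is a seminorm, being the Minkowski functional of $\{V\le1\}$.

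Convex envelopes inherit (3.5); compare [12]. Indeed, for each such combination,

$$V(h+g)+V(h-g)\le\sum_j\theta_j\big(G(h_j+g)+G(h_j-g)\big)\le2\sum_j\theta_jG(h_j)+2\rho\|g\|^2 .$$

So $\rho\|\cdot\|^2-V$ is convex, and $\nabla V$ is Lipschitz by Lemma 4.

To prove (3.2), fix $g\in H$ and consider the continuous convex function

$$\psi(e)=V(e+g)-2\langle e,g\rangle-\rho\|g\|^2 .$$

By (2.1) and (3.4), $\psi(e)\le G(d)$ whenever $(d,e)\in\Gamma$. Let $x-y=\sum_j\theta_jd_j$ be a convex combination. Join $y$ to $x$ by the polygonal path with edges $\theta_jd_j$. Then (3.3) gives

$$Nx-Ny=\sum_j\int_0^{\theta_j}e_j(s)\,ds,\qquad(d_j,e_j(s))\in\Gamma\ \text{ for almost every }s.$$

By Jensen's inequality, $\psi(Nx-Ny)\le\sum_j\theta_jG(d_j)$. Taking the infimum, we get $\psi(Nx-Ny)\le V(x-y)$. This is (3.2) with $h=Nx-Ny+g$.

(b) ⟹ (a). By (3.2), the sum in (3.1) is at least $V(x_q-y_q)\ge0$.

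(b) ⟹ (c) ⟹ (d). The sum of $V$ over the coordinates is a storage function for $N$ on $H^m$. Lemma 6 gives the Lipschitz constant $\kappa\sqrt\rho=1+|k|$ for every iterate.

(d) ⟹ (e). The choice $U=I$ shows that $N$ is Lipschitz. Suppose that a chain $(d_i,e_i)_{i=0}^q$ has negative cost. Then $e_i\ne0$, and hence $d_i\neq0$, for some $1\le i\le q-1$. In particular, $N$ is nonconstant.

Extend the chain to all integers. For $i<0$, put $d_i=e_i=0$. For $i>q$, put $d_i=e_{i-1}$ and choose $e_i$ with $(d_i,e_i)\in\Gamma$. Then $c_i=c(e_{i-1},d_i)$ vanishes unless $1\le i\le q$. Choose $r>1$ with $\sum_ir^{-2i}c_i<0$, and then $n$ with $r^n>K$. For $0\le j\le n$, define vectors of $H^{q+n-1}$ by

$$D_j=(r^ld_{q-1+j-l})_{l=0}^{q+n-2},\qquad E_j=(r^le_{q-1+j-l})_{l=0}^{q+n-2}.$$

They satisfy $\|D_n\|\ge r^n\|D_0\|>0$ and

$$c(E_{j-1},D_j)=r^{2(q-1+j)}\sum_{i=1}^qr^{-2i}c_i<0,\quad1\le j\le n.$$

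There are points $X_j$ with $(N(X_j+tD_j)-NX_j)/t\to E_j$. Fix $t>0$ so small that the points $Y_j=X_j+tD_j$ satisfy

$$c(NY_{j-1}-NX_{j-1},\,Y_j-X_j)<0,\quad1\le j\le n. \tag{3.6}$$

Take $w_0,\dots,w_n$ from Lemma 7. Append $\nu$ copies of $w_j$ to both $X_j$ and $Y_j$, and call the results $X_j'$ and $Y_j'$. Consider the $2n$ pairs

$$(NX'_{j-1},X'_j),\qquad(NY'_{j-1},Y'_j),\qquad1\le j\le n.$$

On the difference of the two pairs with the same index, $c$ is negative by (3.6). On the difference of two pairs with distinct indices, $c$ equals a number independent of $\nu$ plus $\nu$ times a negative number. For large $\nu$, Lemma 2 therefore gives a widely $k$-strict pseudo-contraction $U$ on $H^{q+n-1+\nu}$ for which $(X_j')$ and $(Y_j')$ are orbits of $UN$. Then

$$\|(UN)^nY_0'-(UN)^nX_0'\|=t\|D_n\|>Kt\|D_0\|=K\|Y_0'-X_0'\|,$$

contrary to (d). ∎

**Remark 1.** The constant in (c) cannot be lowered. On $\mathbb R^2$, the mapping $N(\xi,\eta)=(\rho\eta,0)$ has the storage function $\rho\eta^2$ by (2.1). One of the two choices $U=\rho^{-1}(\pm1-k)I$ gives $\|UN\|=1+|k|$. In particular, $UN$ need not be nonexpansive when $k\ne0$.

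The next two remarks show that Theorem 8 does not reduce to the linear theory.

**Remark 2.** There may be no quadratic storage function. Let $k=-1$. With $W=2\|\cdot\|^2-V$, condition (3.2) reads

$$2\langle Nx-Ny,h\rangle\le V(x-y)+W(h).$$

On $\mathbb R^2$, let $\chi=r^2\cos4\varphi$ in polar coordinates. Its gradient is Lipschitz, so for small $\varepsilon>0$ there are norms $p_\pm$ with $p_\pm^2=\|\cdot\|^2\pm\varepsilon\chi$. Choose $\{w_j\}$ dense in $\{w:\langle w,\cdot\rangle\le p_-\}$ and points $b_j$ with $p_+(b_i-b_j)\ge2$ for $i\ne j$. Put

$$Nx=\sum_j\max\{0,1-p_+(x-b_j)\}\,w_j .$$

Then $\langle Nx-Ny,h\rangle\le p_+(x-y)p_-(h)$, so $p_+^2$ is a storage function.

Let $V$ be any storage function. Testing near the points $b_j$ gives $2p_+(d)p_-(h)\le V(d)+W(h)$ for all $d,h$. Take a unit vector $h_0$ with $\chi(h_0)=0$, and put $s=V(h_0)$. The choices $h=h_0$ and $d=h_0$ give $V\ge sp_+^2$ and $W\ge(2-s)p_-^2$. Adding, we find $(s-1)\chi\le0$, so $s=1$. Hence $V=p_+^2$, which is not quadratic.

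**Remark 3.** The condition cannot be checked on one derivative at a time. Let $L_0(\xi,\eta)=(\frac32\eta,0)$, and let $L_\varphi$ be its conjugate by the rotation through $\varphi$. Put $Nx=L_{\varphi(x)}x$, where $\varphi(x)=\varepsilon\log(1+\|x\|^2)$. Then $\|N'(x)-L_{\varphi(x)}\|\le6\varepsilon$, and $L_\varphi$ has numerical radius $3/4$. For small $\varepsilon>0$, every $N'(x)$ is therefore a $2$-contraction; see Section 5. On the other hand, $L_0L_{\pi/2}$ has the eigenvalue $-9/4$, so products of derivatives of $N$ are unbounded. For a $\rho$-contraction, Lemma 6 with $U=I$ bounds all such products. Hence $N$ is not a $\rho$-contraction for any $\rho$.

## 4. Main Results

The seminorm $p$ may vanish on nonzero vectors, so the convergence theorems for uniformly smooth Banach spaces do not apply directly. We first prove the facts that replace them. In Lemmas 9 and 10, $N$ is a $\rho$-contraction with storage function $V=p^2$, the mapping $U:H\to H$ is a widely $k$-strict pseudo-contraction, and $T=UN$.

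**Lemma 9.** (i) *For $v\in H$ and $s\in(0,1)$, the mapping $S=v+(1-s)T$ has a unique fixed point, and every orbit of $S$ converges to it.*

(ii) *If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

*Proof.* (i) Lemma 6 gives $\|S^{n+1}x-S^{n+1}y\|\le\kappa(1-s)^np(x-y)$. So the orbits are Cauchy sequences with a common limit, which is fixed by continuity.

(ii) Passing to a subsequence, assume that $Nx_n\rightharpoonup y$ and $c(Nx_n-y,x_n-x)\to\ell$. Since $c$ is a bounded quadratic form,

$$c(Nx_n-y',x_n-x')\to\ell+c(y-y',x-x'),\quad\forall x',y'\in H. \tag{4.1}$$

We have $c(Nx_n-y,Tx_n-Uy)\le0$ and $Tx_n-x_n\to0$. Hence (4.1) gives $\ell\le-\rho\|x-Uy\|^2$.

For small $s>0$, the mapping $-\frac{k}{\rho(1-s)}I$ satisfies (1.1). Applying (i) with this mapping in place of $U$, we find $w$ such that $\rho w+kNw=\rho x+ky$. By (3.2), $c(Nx_n-Nw,x_n-w)\ge0$. Hence (4.1) and (2.1) give $\ell\ge\|y-Nw\|^2/\rho$.

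The two bounds for $\ell$ force $x=Uy$ and $y=Nw$. The equation for $w$ then gives $w=x$, so $x=UNx$. ∎

**Lemma 10.** *Suppose that $F(T)\ne\emptyset$, and let $u\in H$. Exactly one $z_0\in F(T)$ satisfies*

$$\langle u-z_0,\,(1-k)(z-z_0)+k(Nz-Nz_0)\rangle\le0,\quad\forall z\in F(T). \tag{4.2}$$

*Moreover, for every bounded sequence $\{x_n\}$ with $x_n-Tx_n\to0$,*

$$\limsup_{n\to\infty}\,\langle u-z_0,\nabla V(x_n-z_0)\rangle\le0. \tag{4.3}$$

*Proof.* For $s\in(0,1)$, let $z_s=su+(1-s)Tz_s$. If $z\in F(T)$, then $p(z_s-z)\le p(u-z)$. By Lemma 6, $\{Tz_s\}$ and $\{z_s\}$ are bounded, and $z_s-Tz_s\to0$ as $s\to0$. The convexity of $V$ gives

$$\langle(I-T)x-(I-T)y,\nabla V(x-y)\rangle\ge V(x-y)-V(Tx-Ty)\ge0 .$$

With $y=z_s$, this becomes

$$\langle u-z_s,\nabla V(x-z_s)\rangle\le\frac{1-s}{s}\langle x-Tx,\nabla V(x-z_s)\rangle,\quad\forall x\in H. \tag{4.4}$$

In particular,

$$2V(z-z_s)\le\langle z-u,\nabla V(z-z_s)\rangle,\quad\forall z\in F(T). \tag{4.5}$$

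Put $w_j=z_{1/(j+1)}$, fix a Banach limit $\mathrm{LIM}$, and define $\phi(x)=\mathrm{LIM}_j\,V(x-w_j)$. This function is continuous and convex, and $\phi(Tx)\le\phi(x)$. A minimizing sequence $\{v_i\}$ satisfies $V(v_i)\le2\phi(v_i)+2\phi(0)$. By Lemma 6, $\{Tv_i\}$ is then a minimizing sequence bounded in norm. So the set $Z$ of minimizers is nonempty. It is also closed, convex and invariant under $T$.

Take $v\in Z$. By Lemma 9(i), the solutions of $v_s=sv+(1-s)Tv_s$ lie in $Z$. As above, they are bounded and $v_s-Tv_s\to0$. By Lemma 9(ii), a weak cluster point $z_0$ belongs to $Z\cap F(T)$.

Since $z_0$ minimizes $\phi$ and $\nabla V$ is Lipschitz, differentiation in the direction $u-z_0$ gives $\mathrm{LIM}_j\langle u-z_0,\nabla V(z_0-w_j)\rangle=0$. By (4.5), $\phi(z_0)=0$. Along a subsequence, therefore, $p(w_j-z_0)\to0$. It follows that $Tw_j\to z_0$ and $w_j\to z_0$ along this subsequence. For fixed $j$, (4.4) gives

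$$\limsup_{n\to\infty}\,\langle u-w_j,\nabla V(x_n-w_j)\rangle\le0 .$$

Letting $w_j\to z_0$ and using the Lipschitz continuity of $\nabla V$, we obtain (4.3).

Now let $z,z'\in F(T)$, $d=z-z'$ and $e=Nz-Nz'$. Then $c(e,d)\le0$. So the nonnegative function $h\mapsto V(d)+c(e,h)-V(h)$ vanishes at $d$, and so does its gradient:

$$\nabla V(d)=2(\rho d+ke). \tag{4.6}$$

Hence (4.2) is (4.3) for the constant sequence $x_n=z$. If $z_0'\in F(T)$ also satisfies (4.2), adding the two inequalities and using (4.6) gives $V(z_0'-z_0)=0$. Then $z_0'=Tz_0'=Tz_0=z_0$ by Lemma 6. ∎

The following lemma contains the common part of our two convergence theorems. Its condition (ii) is taken from [2].

**Lemma 11.** *Let $N,N_n$ be $\rho$-contractions with storage functions $V,V_n$, and let $U,U_n$ be widely $k$-strict pseudo-contractions on $H$. Put $T=UN$ and $T_n=U_nN_n$. Assume that*

(i) *$\emptyset\ne F(T)\subset F(T_n)$ for all $n$;*

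(ii) *$T_n\to T$ pointwise, and $\sum_n\sup_{x\in D}\|T_{n+1}x-T_nx\|<\infty$ for every bounded set $D$;*

(iii) *$\nabla V_n\to\nabla V$ pointwise, and $\|\nabla V_{n+1}(h)-\nabla V_n(h)\|\le\varepsilon_n\|h\|$ for all $h$, where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$.*

*Let $u,x_1\in H$ and $\beta\in[0,1)$, and assume (1.2). Then the sequence*

$$x_{n+1}=\beta x_n+(1-\beta)\big(\alpha_nu+(1-\alpha_n)T_nx_n\big) \tag{4.7}$$

*converges strongly to the point $z_0$ of Lemma 10.*

*Proof.* Write $V_n=p_n^2$ and $\gamma_n=(1-\beta)\alpha_n$, so that

$$x_{n+1}=\gamma_nu+\beta x_n+(1-\beta-\gamma_n)T_nx_n .$$

By (iii), $|V_{n+1}(h)-V_n(h)|\le\varepsilon_n\|h\|^2$. The convergence in (ii) and (iii) is uniform on bounded sets.

We begin with boundedness. Let $M_n$ be the largest of the numbers $\sqrt\rho\|u-z_0\|$, $\sqrt\rho\|x_1-z_0\|$ and $p_j(x_j-z_0)$, $j\le n$. Since $\kappa\sqrt\rho\ge1$, Lemma 6 and induction give

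$$\|x_{n+1}-z_0\|\le\kappa M_n,\qquad p_n(x_{n+1}-z_0)\le M_n .$$

Thus $M_{n+1}^2\le(1+\kappa^2\varepsilon_n)M_n^2$. So $\{M_n\}$, $\{x_n\}$ and $\{T_nx_n\}$ are bounded. Below, $M$ denotes a sufficiently large constant.

Next, put $\Delta_n=x_{n+1}-x_n$. Then

$$\Delta_{n+1}=\beta\Delta_n+(1-\beta-\gamma_{n+1})(T_nx_{n+1}-T_nx_n)+r_n,$$

where

$$r_n=(\gamma_{n+1}-\gamma_n)(u-T_nx_n)+(1-\beta-\gamma_{n+1})(T_{n+1}x_{n+1}-T_nx_{n+1})$$

and $\sum\|r_n\|<\infty$. Lemma 6 gives $p_n(\Delta_{n+1})\le(1-\gamma_{n+1})p_n(\Delta_n)+\sqrt\rho\|r_n\|$, and hence

$$V_{n+1}(\Delta_{n+1})\le(1-\gamma_{n+1})V_n(\Delta_n)+M(\|r_n\|+\varepsilon_n).$$

By Lemma 5, $p_n(\Delta_n)\to0$. Since $\|\Delta_{n+1}\|\le\beta\|\Delta_n\|+\kappa p_n(\Delta_n)+\|r_n\|$, we get $\Delta_n\to0$. Consequently, $x_n-T_nx_n\to0$ and $x_n-Tx_n\to0$.

Finally, put $\delta_n=\langle u-z_0,\nabla V_n(x_{n+1}-z_0)\rangle$. By (4.3) and (iii), $\limsup\delta_n\le0$. The convexity of $V_n$ and Lemma 6 give

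$$\begin{aligned}V_{n+1}(x_{n+1}-z_0)&\le V_n\big(x_{n+1}-z_0-\gamma_n(u-z_0)\big)+\gamma_n\delta_n+M\varepsilon_n\\&\le(1-\gamma_n)V_n(x_n-z_0)+\gamma_n\delta_n+M\varepsilon_n .\end{aligned}$$

By Lemma 5, $p_n(x_n-z_0)\to0$. Hence $T_nx_n\to z_0$ by Lemma 6, and $x_n\to z_0$. ∎

Taking $N_n=N$, $U_n=U$, $V_n=V$ and $\beta=0$, we obtain our first convergence theorem.

**Theorem 12.** *Let $k<1$, let $N:H\to H$ be a $(1-k)$-contraction, and let $U:H\to H$ be a widely $k$-strict pseudo-contraction with $F(UN)\ne\emptyset$. Let $u,x_1\in H$ and assume (1.2). Then the sequence*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)UNx_n$$

*converges strongly to the unique $z_0\in F(UN)$ satisfying (4.2).*

We turn to zeros of $A+B$. Here $k=-1$ and $c(e,h)=2\|h\|^2-2\langle e,h\rangle$. We call $A:H\to H$ *$\alpha$-inverse-strongly monotone in the mean* if

$$\sum_{i=1}^q\langle Ax_i-Ay_i,d_{i+1}\rangle\ge-\frac1{4\alpha}\sum_{i=1}^q\|d_{i+1}-d_i\|^2 \tag{4.8}$$

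for all $q\in\mathbb N$ and $x_i,y_i\in H$, where $d_i=x_i-y_i$ and $d_{q+1}=d_1$. Minimizing over $d_{i+1}$ shows that ordinary $\alpha$-inverse-strong monotonicity is the requirement that this inequality hold term by term.

With $N=I-2\alpha A$, inequality (4.8) is equivalent to $\sum_ic(Nx_i-Ny_i,d_{i+1})\ge0$. This follows from (3.2) by summation. Conversely, it implies (3.1), because $c(e,0)=0$. Thus *(4.8) holds if and only if $I-2\alpha A$ is a $2$-contraction*. The firmly nonexpansive mappings of a Hilbert space into itself are exactly the resolvents of maximal monotone operators. So, by Theorem 8, (4.8) is necessary and sufficient for the iterates of $J_{2\alpha}(I-2\alpha A)$ to be uniformly Lipschitz over all maximal monotone $B$ on all $H^m$.

**Theorem 13.** *Let $A:H\to H$ be $\alpha$-inverse-strongly monotone in the mean, and let $B$ be maximal monotone with $(A+B)^{-1}0\ne\emptyset$. Assume (1.2) and (1.3), and put $\lambda=\lim\lambda_n$. For $u,x_1\in H$ and $\beta\in[0,1)$, define*

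$$x_{n+1}=\beta x_n+(1-\beta)\big(\alpha_nu+(1-\alpha_n)J_{\lambda_n}(x_n-\lambda_nAx_n)\big). \tag{4.9}$$

*Then $\{x_n\}$ converges strongly to the unique $z_0\in(A+B)^{-1}0$ such that*

$$\langle u-z_0,\,z-z_0+\lambda(Az-Az_0)\rangle\le0,\quad\forall z\in(A+B)^{-1}0. \tag{4.10}$$

*Proof.* Let $V_*$ be a storage function for $I-2\alpha A$. The function $\|\cdot\|^2$ is one for $I$, and $c(e,h)$ is affine in $e$. Hence, for $\mu\in[a,2\alpha]$, the mapping $I-\mu A$ has the storage function

$$\Big(1-\frac{\mu}{2\alpha}\Big)\|\cdot\|^2+\frac{\mu}{2\alpha}V_* .$$

We apply Lemma 11 with $N_n=I-\lambda_nA$, $U_n=J_{\lambda_n}$, $N=I-\lambda A$ and $U=J_\lambda$. Condition (iii) follows from (1.3). Condition (i) holds because all the fixed point sets equal $(A+B)^{-1}0$. The resolvent estimate in [20, Lemma 2] gives

$$\|J_\mu(I-\mu A)x-T_nx\|\le|\mu-\lambda_n|\big(\|Ax\|+a^{-1}\|T_nx-x+\lambda_nAx\|\big).$$

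The last factor is bounded on bounded sets, uniformly in $n$, because $A$ is Lipschitz and the $T_n$ are $2$-Lipschitz with a common fixed point. This proves (ii). Finally, (4.2) becomes (4.10). ∎

**Remark 4.** Theorem 13 contains Theorem 1. An $\alpha$-inverse-strongly monotone mapping on $C$ extends to one on $H$, by the Kirszbraun–Valentine theorem applied to $I-2\alpha A$. Such a mapping is constant on $(A+B)^{-1}0$, so (4.10) describes the metric projection.

The summability in (1.3) cannot be replaced in Theorem 13 by the condition $\lambda_{n+1}-\lambda_n\to0$ of [20, Theorem 10], even when $\beta>0$. In the next theorem, $A$ acts coordinatewise on $\ell^2(H)$. An operator satisfying both its hypothesis and (4.8) is given in Remark 5.

**Theorem 14.** *Let $A$ be a bounded linear monotone operator on $H$ such that $\langle Av,v\rangle=0$ and $Av\ne0$ for some $v$. Let $0<a<b$, $\beta\in[0,1)$ and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$. Then there are a convergent sequence $\{\lambda_n\}\subset[a,b]$, a maximal monotone operator $B$ on $\ell^2(H)$ with $0\in(A+B)^{-1}0$, and $x_1\in\ell^2(H)$ such that the sequence (4.9) with $u=0$ is unbounded.*

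*Proof.* Let $\|v\|=1$, $\sigma=\|Av\|$, $w=Av/\sigma$ and $\gamma=\langle Aw,w\rangle\ge0$. Monotonicity gives $(A+A^*)v=0$. Let $E\subset H_{\mathbb C}$ be the complex span of the orthonormal vectors $v,w$. In this basis, consider the compression $A_E$ of $A$ and, for real $\omega$, the skew-Hermitian matrix $B_\omega$:

$$A_E=\begin{pmatrix}0&-\sigma\\ \sigma&\gamma\end{pmatrix},\quad B_\omega=\begin{pmatrix}\mathrm i\omega&\sigma\\-\sigma&\mathrm i\end{pmatrix},\quad M=A_E+B_\omega=\begin{pmatrix}\mathrm i\omega&0\\0&\gamma+\mathrm i\end{pmatrix}.$$

Put $\theta=1-\beta$, $Q_\lambda=(\lambda^{-1}I+B_\omega)^{-1}$ and $R_\lambda=I-\theta Q_\lambda M$. Note that $(I+\lambda B_\omega)^{-1}(I-\lambda A_E)=I-Q_\lambda M$.

We first show that, for distinct $\lambda,\mu>0$, the spectral radius of $R_\mu R_\lambda$ exceeds $1$ for all small $\omega>0$. With $s=\lambda^{-1}+\mu^{-1}$, we have

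$$R_\mu R_\lambda=I-\theta SM,\qquad S=Q_\mu(sI+2B_\omega-\theta M)Q_\lambda .$$

At $\omega=0$, the middle factor is $\begin{pmatrix}s&2\sigma\\-2\sigma&\eta\end{pmatrix}$, where $\eta=s-\theta\gamma+(2-\theta)\mathrm i$. Since $\operatorname{Im}\eta>0$, the matrix $S$ is invertible there, and

$$\frac{S_{22}}{\det S}=(S^{-1})_{11}=\frac{\eta/(\lambda\mu)+\sigma^2s}{s\eta+4\sigma^2}\ne0 .$$

The reciprocal of this number is

$$\Sigma=\lambda+\mu-\frac{\sigma^2(\lambda-\mu)^2}{\eta+\sigma^2(\lambda+\mu)},$$

so $\operatorname{Im}\Sigma>0$. At $\omega=0$, the eigenvalues of $SM$ are $0$ and $S_{22}(\gamma+\mathrm i)\ne0$. Since $\det(SM)=\mathrm i\omega(\gamma+\mathrm i)\det S$, the eigenvalue near zero is $\mathrm i\omega\Sigma+O(\omega^2)$. Hence $R_\mu R_\lambda$ has an eigenvalue with real part $1+\theta\omega\operatorname{Im}\Sigma+O(\omega^2)$, which proves the claim.

For $u=0$, one step of (4.9) for $A_E$ and $B_\omega$ is multiplication by

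$$G_n(\omega)=\beta I+\theta(1-\alpha_n)(I-Q_{\lambda_n}M)=(1-\theta\alpha_n)Q_{\lambda_n}(hI+B_\omega-\tau M),$$

where $h=1/\lambda_n$ and $\tau=\theta(1-\alpha_n)/(1-\theta\alpha_n)\in(0,1]$. If $\tau=1$, the last factor has determinant $h(h-\gamma)+\sigma^2$. We shrink $[a,b]$ so that this never vanishes. If $\tau<1$, the determinant has imaginary part $(1-\tau)(h+\omega(h-\tau\gamma))$, which is positive when $\omega>0$ and $\omega\gamma<1/b$. For such $\omega$, all the $G_n(\omega)$ are invertible.

If invertible $2\times2$ matrices converge to a matrix of spectral radius greater than $1$, their successive products are unbounded. Indeed, if both eigenvalues of the limit have modulus greater than $1$, the determinants of the products are unbounded. Otherwise the two moduli differ. In an eigenbasis with the dominant vector first, all sufficiently late matrices preserve the cone $|\xi_2|\le|\xi_1|$ and increase $|\xi_1|$ on it by a fixed factor greater than $1$.

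Choose $\mu_j\in(a,b]$ with $\mu_j\to a$. Then choose $\omega_j\in(0,1)$ such that $\omega_j\gamma<1/b$ and $R_{\mu_j}R_a$ has spectral radius greater than $1$ at $\omega_j$. We define $\{\lambda_n\}$ in consecutive nonempty blocks. In the $j$th block, alternate $a$ and $\mu_j$ until

$$\|G_n(\omega_j)\cdots G_1(\omega_j)\|>j .$$

By the preceding paragraph, applied to pairs of consecutive steps, each block is finite. Also, $\lambda_n\to a$.

Identify $\ell^2(H)$ with $\ell^2(H_{\mathbb C})$, and let $Y=\ell^2(E)$ and $B_0=\bigoplus_jB_{\omega_j}$. Define $Bx=B_0x+Y^\perp$ for $x\in Y$, and $Bx=\emptyset$ otherwise. This operator is maximal monotone, with resolvent $(I+\lambda B_0)^{-1}P_Y$, where $P_Y$ is the orthogonal projection. On $Y$, the linear operators $x_1\mapsto x_{n+1}$ are $\bigoplus_jG_n(\omega_j)\cdots G_1(\omega_j)$, and their norms are unbounded. The uniform boundedness principle supplies $x_1$. ∎

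In finite dimension, a monotone linear operator with no such vector $v$ satisfies $\ker(A+A^*)\subset\ker A$, and is therefore inverse-strongly monotone. So Theorem 14 applies to *every* monotone matrix that is not inverse-strongly monotone.

## 5. Applications

We first treat a variational inequality of saddle point type. For a closed convex set $C$, write $P_C$ for the metric projection and

$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0,\ \forall y\in C\}.$$

**Theorem 15.** *Let $H=H_1\times H_2$ be a product of Hilbert spaces, let $L:H_1\to H_2$ be bounded and linear, and let $r>0$. Let $A_1:H\to H$ be $\delta$-inverse-strongly monotone, and put*

$$A(\xi,\eta)=(rL^*L\xi+L^*\eta,\,-L\xi)+A_1(\xi,\eta),\qquad\frac1\alpha=\frac1\delta+\max\Big\{r\|L\|^2,\frac4r\Big\}.$$

*Let $C\subset H$ be closed and convex with $VI(C,A)\ne\emptyset$, and assume (1.2) and (1.3). Then, for all $u,x_1\in H$, the sequence*

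$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_C(x_n-\lambda_nAx_n)$$

*converges strongly to a point of $VI(C,A)$.*

*Proof.* Let $A_0=A-A_1$. For a cycle $d_i=(\xi_i,\eta_i)$, put $w_i=\frac12L(\xi_i+\xi_{i+1})$. The terms $\langle L\xi_i,\eta_i\rangle$ cancel around the cycle, so

$$\begin{aligned}\sum_i\langle A_0d_i,d_{i+1}\rangle&=\sum_i\Big(r\|w_i\|^2-2\langle w_i,\eta_{i+1}-\eta_i\rangle-\frac r4\|L(\xi_{i+1}-\xi_i)\|^2\Big)\\&\ge-\sum_i\Big(\frac1r\|\eta_{i+1}-\eta_i\|^2+\frac{r\|L\|^2}4\|\xi_{i+1}-\xi_i\|^2\Big).\end{aligned}$$

Adding (4.8) for $A_1$, we obtain (4.8) for $A$. Apply Theorem 13 with $B$ the normal cone operator of $C$. ∎

This covers the simultaneous primal-dual gradient step for the augmented Lagrangian $f(\xi)+\langle\eta,L\xi-b\rangle+\frac r2\|L\xi-b\|^2$, where $f$ is convex with Lipschitz gradient. The set $C$ need not be a product.

**Remark 5.** By the computation above, $A(\xi,\eta)=(2\xi+\eta,-\xi)$ satisfies (4.8) on $\mathbb R^2$ with $\alpha=\frac12$. It also satisfies the hypothesis of Theorem 14 with $v=(0,1)$, so it is not inverse-strongly monotone for any constant. For $B(\xi,\eta)=(-\eta,\xi)$, we have $(A+B)^{-1}0=\{0\}\times\mathbb R$, and (4.10) gives

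$$z_0=(0,\,u_2+\lambda u_1).$$

Thus the limit need not be the metric projection of $u$, and it can depend on the step size. When $B$ is defined everywhere, the condition of [5, Problem 1.1] with the quadratic kernel forces $A$ to be constant on $(A+B)^{-1}0$. That condition therefore fails here.

Finally, we justify the name of our class. A bounded operator $N$ on a complex Hilbert space belongs to $C_\rho$ if there is a unitary operator $W$ on a larger space such that $N^nx=\rho PW^nx$ for all $x$ and all $n\ge1$, where $P$ is the orthogonal projection onto the original space. By [18, Theorem I.11.1] (see also [8]), this is equivalent to

$$(\rho-2)\|v-\zeta Nv\|^2+2\operatorname{Re}\langle v-\zeta Nv,v\rangle\ge0\quad\text{for all }v\text{ and }|\zeta|\le1. \tag{5.1}$$

The left-hand side equals $c(\zeta Nv,v)$. For $\rho=2$, condition (5.1) says that the numerical radius of $N$ is at most $1$.

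**Theorem 16.** *Let $N$ be a bounded linear operator on $H$, let $k<1$ and $\rho=1-k$, and fix $\{\alpha_n\}$ satisfying (1.2). The following three conditions are equivalent.*

(a) *The complexification of $N$ belongs to $C_\rho$.*

(b) *$N$ is a $\rho$-contraction in the sense of (3.1).*

(c) *For every widely $k$-strict pseudo-contraction $U$ on $H^2$ with $F(UN)\ne\emptyset$ and all $u,x_1\in H^2$, the sequence $x_{n+1}=\alpha_nu+(1-\alpha_n)UNx_n$ converges strongly.*

*Proof.* (a) ⟹ (b). In (3.1), put $d_i=x_i-y_i$ and $g_i=d_i-Nd_{i-1}$. Then $Nd_{i-1}=\sum_{1\le j<i}N^{i-j}g_j$. By (2.1), the sum in (3.1) equals

$$\rho\sum_i\|g_i\|^2+2\sum_{j<i}\langle N^{i-j}g_j,g_i\rangle=\rho\Big\|\sum_iW^{-i}g_i\Big\|^2\ge0 .$$

(b) ⟹ (c). Inequality (3.1) passes to $H^2$, so Theorem 12 applies.

(c) ⟹ (a). Suppose that (5.1) fails. By continuity, $c(\zeta Nv,v)<0$ for some $v\in H_{\mathbb C}$ and some $0<|\zeta|<1$. Put $e=\zeta Nv$. By (2.1), $\|\rho v+ke\|<\|e\|$, so there is a complex linear contraction $R$ with $Re=\rho v+ke$. Then $U=(R-kI)/\rho$ is a widely $k$-strict pseudo-contraction, $0\in F(UN)$, and $UNv=\zeta^{-1}v$. For $u=0$ and $x_1=v$, we get

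$$\|x_{n+1}\|=|\zeta|^{-n}\prod_{j=1}^n(1-\alpha_j)\,\|v\|\to\infty,$$

contrary to (c). ∎
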